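\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Rz}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Correlated Nakagami-$m$ Fading More Severe than Rayleigh: Non-existence, Rigidity, and a Discrete Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical multivariate Nakagami-$m$ model is specified by a Laplace transform, which need not belong to a probability distribution unless $2m$ is an integer. We determine which smooth stationary correlation functions with infinite spectrum support this model for some $m$ in the severe fading range $1/2<m<1$. They are exactly the functions $c\sin(b\tau)/\{b\sinh(c\tau)\}$, including the limiting sinc correlation. In particular, the model with Clarke--Jakes correlation exists for no $m$ in this range. For the exceptional family, the model exists in every dimension at $m=2/3,3/4,4/5,\dots$, and $2/3$ is the smallest possible value above $1/2$. The proofs express the inverse Laplace transform of a Hankel determinant power through the Knizhnik--Zamolodchikov equation. At $m=2/3$, the resulting density has a closed form.
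\end{abstract}

\noindent\textit{Keywords:} Multivariate Nakagami-$m$ distribution, Multivariate gamma distribution, Doppler spectrum, Hankel determinant

\section{Introduction}

The Nakagami-$m$ distribution (Nakagami, 1960) allows any real fading parameter $m\ge1/2$. One of its attractions is the range $m<1$, which describes fading more severe than Rayleigh. For correlated envelopes, the classical model gives the squared envelopes the multivariate gamma distribution of Krishnamoorthy and Parthasarathy (1951); see Aalo (1995) and Karagiannidis et al.\ (2003). This distribution is built from Gaussian vectors when $2m$ is an integer. Its formulas make sense for other values of $m$, but they may produce a density with negative values.

Kim and Kim (2026) point out that existing multivariate models restrict the fading parameters or the dependence structure. Their Mathai-type construction allows real parameters and has a closed-form density, but its correlations are determined by those parameters. This raises the question of which prescribed correlations are compatible with a fractional $m$.

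The known sufficient conditions are of two kinds. The model exists for all $m>0$ exactly when the inverse correlation matrix is an $M$-matrix up to sign changes (Griffiths, 1984; Bapat, 1989), as it is for exponential correlation. For an arbitrary matrix of order $n$, it exists when $2m>\lfloor(n-1)/2\rfloor$ (Royen, 2016). The bounds of Scott and Sokal (2014) and Wei (2026) for determinantal and hyperbolic polynomials also grow with the dimension, and such growth is unavoidable over all matrices (Br\"and\'en, 2012). These results do not decide existence for a given smooth correlation function sampled arbitrarily often, such as the function $J_0$ of Clarke (1968).

The first contribution of this paper is a rigidity theorem. Apart from one two-parameter family, no smooth correlation function with infinite spectrum is compatible with any $m\in(1/2,1)$. The second contribution is the converse. The exceptional family, which includes the flat Doppler spectrum, is compatible with every $m=1-1/j$, $j\ge2$, and with no $m\in(1/2,2/3)$.

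Both parts use the Knizhnik--Zamolodchikov (KZ) equation in the roots of a nonnegative polynomial. Several ideas come from conformal field theory. Root coordinates are used as in Ribault and Teschner (2005). Our trace formula is modeled on the coset construction of Goddard et al.\ (1986), whose discrete series corresponds to the values $1-1/j$. The symmetrization of KZ solutions follows Matsuo (1992).

Section~\ref{sec:model} states the main results. Section~\ref{sec:hankel} presents the results on Hankel determinants behind them, and Section~\ref{sec:concl} concludes. All proofs are given in the appendices.

\section{Model formulation and main results}\label{sec:model}

\subsection{The model}

For a real correlation matrix $R$ of order $n$, we say that $\Gamma(m,R)$ \emph{exists} if some random vector $Z$ satisfies
\begin{equation}\label{eq:KP}
\mathbb E\exp\Bigl(-\sum_i\theta_iZ_i\Bigr)=\det(I+R\diag\theta)^{-m},\qquad\theta\in[0,\infty)^n.
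\end{equation}
The envelopes $Y_i=(\Omega_iZ_i/m)^{1/2}$ then have Nakagami marginals with parameters $(m,\Omega_i)$, and $\operatorname{Corr}(Y_i^2,Y_j^2)=R_{ij}^2$.

For a real correlation function $r$ on $\R$, let $\mathcal A(r)$ be the set of $m\ge1/2$ for which $\Gamma(m,R)$ exists for every matrix $R=(r(\tau_i-\tau_j))$. By Kolmogorov's theorem, these are the parameters of stationary processes with finite-dimensional laws \eqref{eq:KP}. We call $r$ \emph{regular} if it is infinitely differentiable and its spectral measure has infinite support. Put
\[
r_{b,c}(\tau)=\frac{c\sin(b\tau)}{b\sinh(c\tau)},\qquad c\ge0,\quad b^2>-c^2.
\]
Here $b$ is real or purely imaginary, and $b=0$ or $c=0$ is understood as a limit. For $c>0$, the spectral density is proportional to $\{\cosh(\pi\omega/c)+\cosh(\pi b/c)\}^{-1}$. For $c=0$, it is uniform on an interval.

\subsection{Rigidity and existence}

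\begin{theorem}\label{thm:rigid}
Let $r$ be regular.
\begin{enumerate}
\item The set $\mathcal A(r)$ meets $(1/2,1)$ if and only if $r=r_{b,c}$ for some $b,c$.
\item The set $\mathcal A(r)$ never meets $(1/2,2/3)$.
\end{enumerate}
\end{theorem}

The Clarke--Jakes correlation $J_0(b\tau)$ and the Gaussian correlation $e^{-b\tau^2}$ are regular. Their decay at infinity shows that neither is of the form $r_{b,c}$. Hence neither admits any $m\in(1/2,1)$.

The existence statement holds beyond the stationary case. We say that a real symmetric matrix $R$ is of \emph{Loewner type} if
\[
(t_i-t_j)R_{ij}=f_ig_j-g_if_j
\]
for distinct real numbers $t_i$ and real vectors $f,g$. Put
\[
\mathcal M=\{\tfrac12,\tfrac23,\tfrac34,\tfrac45,\dots\}\cup[1,\infty).
\]

\begin{theorem}\label{thm:exist}
If $m\in\mathcal M$, then $\Gamma(m,R)$ exists for every correlation matrix $R$ of Loewner type, of any order. In particular, $\mathcal M\subset\mathcal A(r_{b,c})$.
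\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\section{Reduction to Hankel determinants}\label{sec:hankel}

\subsection{The Hankel kernel}

Let $H_q(\theta)=(\theta_{j+k})_{j,k=0}^q$. We identify a matrix $W=(W_{jk})_{j,k=0}^q$ with the polynomial $W(s,t)=\sum W_{jk}s^jt^k$, and put
\[
X_W(t)=W(t,t),\qquad J(W)=(W_{q-1,q}-W_{q,q-1})/(2\ii).
\]
Let $\Rz_m$ be the Riesz distribution on Hermitian matrices of order $p$, whose Laplace transform is $\det\Theta^{-m}$ (Faraut and Kor\'anyi, 1994, Chapter~VII). It is entire in $m$, is supported on the positive semidefinite cone, and changes by a constant factor under congruence. For $m>p-1$, its density on the cone is
\[
\frac{\det W^{m-p}}{\pi^{p(p-1)/2}\prod_{j=0}^{p-1}\Gamma(m-j)}.
\]

Take $p=q+1$, and let $f_m^\lambda$ be the image of $e^{\lambda J}\Rz_m$ under $W\mapsto X_W$. This is a distribution on the real polynomials of degree at most $2q$. For real $\lambda$ and $q\ge2$, its Laplace transform is
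\begin{equation}\label{eq:twist}
\bigl\{\det H_q(\theta)-\tfrac14\lambda^2\det H_{q-2}(\theta)\bigr\}^{-m}.
\end{equation}
It satisfies $f_m^\lambda(xX)=x^{(q+1)m-2q-1}f_m^{x\lambda}(X)$ for $x>0$, so it suffices to consider monic $X$.

\begin{theorem}\label{thm:hankel}
\begin{enumerate}
\item If $m\in\mathcal M$, then $f_m^0$ is a positive measure for every $q$.
\item If $q\ge4$ and $1/2<m<1-1/q$, then $f_m^\lambda$ is not a positive measure for large real $\lambda$.
\item If $q=3$ and $1/2<m<2/3$, then $f_m^0$ is not a positive measure.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:hankel}. Loewner-type matrices lead to $\lambda=0$. Every regular correlation outside the family $r_{b,c}$ produces all real $\lambda$ as local scaling limits.

\subsection{Differential equations for the kernel}

Throughout, $a=m-1$. Let $X$ be monic of degree $2q$, with distinct roots $z_1,\dots,z_q$ in the upper half-plane and $z_{q+j}=\bar z_j$. Write $y_j=\Im z_j$, and let $\Delta(z)$ be the Vandermonde product of all $2q$ roots. For a $q$-subset $S$ of $\{1,\dots,2q\}$, put
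\[
F_S(t)=\prod_{u\in S}(t-z_u),\qquad N_S=\prod_{u\in S,\,v\notin S}(z_u-z_v).
\]
When $X_W=X$, let $p_S(W)$ be the determinant of the $q\times q$ coefficient matrix of
\[
\{W(s,t)-F_S(s)F_{S^c}(t)\}/(s-t).
\]
Let $\Psi_S$ be the density at $X$ of the image of $p_Se^{\lambda J}\Rz_m$. By Lemma~\ref{lem:smooth}, both $\Psi_S$ and $f_m^\lambda(X)$ are smooth in $z$ and entire in $m$ and $\lambda$.

We regard $\Psi$ as a vector in $(\C^2)^{\otimes2q}$. The operator $P_{uv}$ exchanges two factors, and $\sigma_u$ multiplies $\Psi_S$ by $1$ if $u\in S$ and by $-1$ otherwise. With $I=\{j\le q:j\in S\}$ and $I'=\{j\le q:q+j\notin S\}$, define matrices on $(\C^2)^{\otimes q}$ by
\[
\rho_{II'}=\ii^{-q}(-1)^{|I|}\Psi_S,\qquad K_{II'}=\ii^q(-1)^{|I|+q(q+1)/2}/N_S.
\]
Entries with $|I|\ne|I'|$ are zero. For $q=0$, put $\rho=1/\Gamma(m)$.

\begin{proposition}\label{prop:kz}
\begin{enumerate}
\item The vector $\Psi$ satisfies the KZ equation
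\begin{equation}\label{eq:kz}
\frac{\partial\Psi}{\partial z_u}=\Bigl\{a\sum_{v\ne u}\frac{1-P_{uv}}{z_u-z_v}-\frac{\ii\lambda}2\sigma_u\Bigr\}\Psi.
\end{equation}
\item Let $\Re a>-1/2$. Let $z_q$ descend vertically to $\xi\in\R$, while the other upper roots stay fixed or descend with it, remaining nonreal. With $h=\prod_{j<q}|\xi-z_j|$ and $\kappa=\{2\sqrt\pi\,\Gamma(m-1/2)\}^{-1}$,
\begin{equation}\label{eq:bc}
\rho(z_1,\dots,z_q)=\kappa\,(y_qh)^{2a}\{\rho(z_1,\dots,z_{q-1})\otimes I_2+O(y_q)\}.
\end{equation}
\item The matrix $K$ is positive semidefinite, and $f_m^\lambda(X)=\sum_{I,I'}\rho_{II'}K_{II'}$.
\item There is a meromorphic function $C(m)$ such that $\lambda^qf_m^\lambda(X)=C(m)\sum_S\widetilde\Psi_S$, where $\widetilde\Psi$ denotes $\Psi$ with $m$ replaced by $m-1$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:kz}. At $m=2/3$, these equations have an elementary solution, which yields the closed-form density
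\begin{equation}\label{eq:closed}
f^0_{2/3}(X)=\frac{|\Delta(z)|^{1/3}}{\Gamma(2/3)\{2^{1/3}\sqrt\pi\,\Gamma(1/6)\}^q}\sum_S\frac{(-1)^q}{N_S^2}.
\end{equation}

\section{Conclusion}\label{sec:concl}

Among regular correlation functions, the classical Nakagami model enters the range $1/2<m<1$ only for the family $r_{b,c}$, and it first does so at $m=2/3$. A model of severe fading with Clarke--Jakes correlation must therefore depart from \eqref{eq:KP} in some of its joint distributions. The results do not exclude other processes with the same marginals and power correlations.

Two questions are not settled here. One is whether $\mathcal A(r_{b,c})$ contains the points of $(2/3,1)$ outside $\mathcal M$. The other is whether the Clarke--Jakes model exists for $m>1$ when $2m$ is not an integer.

\appendix

\section{Auxiliary lemmas}

Constants may depend on $q$ and, locally uniformly, on $m$. We write $\|\Phi\|$ for a $C^N$ norm of a smooth function, with $N$ sufficiently large. A matrix $W\succeq0$ is \emph{critical} if the real-linear map $M\mapsto X_{MW+WM^*}$ is not onto.

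\begin{lemma}[Regularity]\label{lem:smooth}
If $W$ is critical, the polynomials in its range and their conjugates have a common projective root, which is a multiple root of $X_W$. If the support of a smooth function $\Phi$ contains no critical point over $X$, the image of $\Phi\Rz_m$ is smooth near $X$ and entire in $m$. Its value is at most $C\|\Phi\|s^{-C}$ in modulus, where $s\le1$ is a lower bound for the singular values of the above map on that part of the fiber.
\end{lemma}

\begin{proof}
Criticality means that $H_q(\theta)W=0$ for some real $\theta\ne0$. The kernel of $H_q(\theta)$ is closed under conjugation. It cannot contain two coprime binary forms of degree $q$, because these generate all forms of degree $2q$. This proves the first claim.

The map $W\mapsto X_W$ is proper on the cone. Near noncritical points, each coordinate derivative in $X$ lifts to a combination of the vector fields $MW+WM^*$. The coefficients are smooth, with derivatives bounded by powers of $1/s$. These fields multiply $\Rz_m$ by constants. Integration by parts therefore shows that all derivatives of the image have the same finite order, which gives the remaining claims.
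\end{proof}

\begin{lemma}[A singular initial value problem]\label{lem:ode}
Let $\Pi$ be an orthogonal projection, $\Pi u_0=u_0$, and $\Re a>-1/2$. Let $B$ be a continuous matrix function on $[0,Y]$. The equation $\Psi'=(2a\Pi/y+B)\Psi$ has exactly one solution with $y^{-2a}\Psi=u_0+O(y)$. It is holomorphic in $a$ if $B$ and $u_0$ are. Moreover, $|y^{-2a}\Psi|\le C|u_0|$, where $C$ depends only on $a$ and $Y\sup|B|$.

For $a>0$, it is the only solution with $y^{-2a}\Psi\to u_0$, and it is the limit as $\eps\to0$ of the solutions with $\Psi(\eps)=\eps^{2a}u_0$.
\end{lemma}

\begin{proof}
For $u=y^{-2a}\Psi$, each of the stated conditions at zero gives
\[
u(y)=u_0+\int_0^y\{\Pi+(t/y)^{2a}(1-\Pi)\}B(t)u(t)\,dt.
\]
The $n$th term of the Neumann series is at most $(Cy\sup|B|)^n|u_0|/n!$. The solution started at $\eps$ satisfies the same equation with lower limit $\eps$.
\end{proof}

\begin{lemma}[An electrostatic inequality]\label{lem:el}
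Let $\chi_{ij}\le1$ be a metric on $q$ points. Put $e_1=1$ and $e_j=\min_{i<j}\chi_{ij}$. For any signs $s_j$,
\[
\prod_{i<j}\chi_{ij}^{s_is_j}\le C\prod_je_j^{-1}.
\]
\end{lemma}

\begin{proof}
Replace $\chi_{ij}$ by the least possible largest step of a chain from $i$ to $j$. This ultrametric is within a factor $q$ of $\chi$. Use $-\log\chi=\int_0^11\{\chi<t\}\,dt/t$. A class of $n$ points for the relation $\chi<t$ contributes $\{n-(\sum s_j)^2\}/2\le n-1$ to the integrand for the left side. It contributes exactly $n-1$ for the right side.
\end{proof}

The next lemma collects published results and is used only for $m=3/4,4/5,\dots$. In particular, Theorem~\ref{thm:rigid} does not depend on it. Part (i) is the theory of primary fields of Tsuchiya and Kanie (1988). Part (ii) is the transport formula with positive coefficients of Wassermann (1998), in the operator product form given by Gui (2019).

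\begin{lemma}[Primary fields]\label{lem:cft}
Let $j\ge3$ be an integer and $\delta=1/j$. Let $\mathcal H_s$, $2s=0,\dots,j-2$, be the unitary highest weight modules of $\widehat{\mathfrak{sl}}_2$ at level $j-2$, with vacuum $\Omega\in\mathcal H_0$. The spin-$1/2$ primary fields $\phi_{s's}(v,\zeta)$ from $\mathcal H_s$ to $\mathcal H_{s'}$, where $v\in\C^2$ and $|s-s'|=1/2$, have the following properties.
\begin{enumerate}
\item The operator $\bar\zeta^{3\delta/2}\phi_{s's}(v,\zeta)^*$ is a primary field at $1/\bar\zeta$ with the dual charge. Vacuum expectations of radially ordered products converge absolutely, are $SL_2$-invariant, and satisfy
\[
\partial_u\Phi=\delta\sum_{v\ne u}\frac{P_{uv}-1/2}{\zeta_u-\zeta_v}\,\Phi.
\]
\item The fields can be normalized so that, inside these expectations and as $|\zeta|\uparrow1$,
\[
\sum_{s'}\phi_{s's}(v',\zeta)^*\phi_{s's}(v,\zeta)=(1-|\zeta|^2)^{-3\delta/2}\{\langle v,v'\rangle\operatorname{Id}+O(1-|\zeta|)\}.
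\]
\end{enumerate}
\end{lemma}

\section{Proof of Proposition~\ref{prop:kz}}\label{app:kz}

By analytic continuation, together with Lemma~\ref{lem:ode} for part (ii), we may take $a$ real and large. All densities are then ordinary integrals over the bounded fibers $\{W\succ0:X_W=X\}$. The integrands vanish to high order on the boundary.

\subsection{The KZ equation}

Fix $S$. Denote the roots in $S$ by $x_i$ and the others by $x'_j$, and use $x,x'$ for the corresponding diagonal matrices. Every complex matrix with $X_W=X$ can be written uniquely as
\[
W(s,t)=F_S(s)F_{S^c}(t)\Bigl\{1-(s-t)\sum_{i,j}\frac{D_{ij}}{(s-x_i)(t-x'_j)}\Bigr\}.
\]
Put $Q=(D^{-1})^\top$ and $U=xQ-Qx'-\one\one^\top$. Let $\Delta_0$ be the product of the Vandermonde determinants of $x$ and $x'$. In the bases $F_S,F_S/(s-x_i)$ and $F_{S^c},F_{S^c}/(t-x'_j)$, the matrix of $W$ is
\[
\begin{pmatrix}1&-\one^\top D\\ D\one&Dx'-xD\end{pmatrix}.
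\]
Consequently,
\[
\det W=\pm\Delta_0(\det D)^2\det U,\quad p_S=\pm\Delta_0\det D,\quad 2\ii J=\tr x'-\tr x+2\,\one^\top D\one.
\]
The fiber volume form is a constant multiple of $\Delta_0^q\,dD=\pm\Delta_0^q\det Q^{-2q}dQ$. Thus the integrand of $\Psi_S$ is a constant multiple of $w\,dQ$, where
\[
w=\Delta_0^{a+1}\det Q^{-2a-1}\det U^{a-q}e^{\lambda J}.
\]

Fix $i$. With $E_{kl}$ denoting matrix units, define a vector field $V$ in $Q$ by
\[
V=QN-MQ,\qquad N=\diag(Q_{i1},\dots,Q_{iq}),\qquad M=\sum_{k\ne i}\frac{E_{ki}-E_{kk}}{x_k-x_i}.
\]
We have $M\one=0$, $xM-Mx=\sum_{k\ne i}E_{ki}$, and $\tr M=\partial_{x_i}\log\Delta_0$. It follows that
\begin{gather*}
V(U)=UN-MU+E_{ii}Q,\qquad V(D)=M^\top D-DN,\\
V(\one^\top D\one)=-1,\qquad\operatorname{div}V=(q+1)\tr N-q\tr M.
\end{gather*}
Since $\partial_{x_i}U=E_{ii}Q$ at fixed $Q$, we obtain
\begin{equation}\label{eq:div}
\partial_{x_i}w=(a\tr N-\ii\lambda/2)\,w+\operatorname{div}(wV).
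\end{equation}
Let $S'$ be obtained by exchanging $x_i$ and $x'_j$. The polynomial $F_{S'}(s)F_{S'^c}(t)$ corresponds to $D=(x_i-x'_j)E_{ij}$. Therefore $Q_{ij}p_S=(p_S-p_{S'})/(x_i-x'_j)$.

The field $p_SV$ is polynomial in $D$. Passing from $D$ to real affine coordinates on the Hermitian fibers changes $\partial_{x_i}$ by an affine vector field. Hence, in those coordinates, the divergence term in \eqref{eq:div} is the divergence of a polynomial field times $\det W^{a-q}e^{\lambda J}$. After division by this last factor the identity is rational, so it involves no choice of branch. The divergence integrates to zero, which proves \eqref{eq:kz} for $u\in S$. Transposing $W$ exchanges $S$ with $S^c$ and $J$ with $-J$, and gives the case $u\notin S$.

\subsection{The boundary condition}

Translate so that $z_q=\ii y$, and put $\eta=yh$. Write
\[
W=\begin{pmatrix}\eta^2&\eta w^*\\ \eta w&W'\end{pmatrix},\qquad\det W=\eta^2\det W'\,(1-w^*W'^{-1}w).
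\]
Positivity keeps $w$ and $W'$ bounded. The constraints give $\Re w_1=O(y)$ and $X_{W'}=X/(t^2+y^2)+O(y)$. The fiber measure is $\frac12\eta^{2q-1}d(\Im w_1)\prod_{k\ge2}d^2w_k$ times that of $W'$. In the limit, the first diagonal entry of $W'$ is $h^2$, and
\[
\int_{\Re w_1=0}(1-w^*W'^{-1}w)_+^{a-q}\,dw=\frac{\det W'}h\,\frac{\pi^{q-1/2}\Gamma(m-q)}{\Gamma(m-1/2)}.
\]

Suppose that $S$ contains exactly one of $z_q,\bar z_q$, and let $S'$ be the rest of $S$. The first row and column of the matrix defining $p_S$ are $O(y)$. Its corner entry is $\eta w_1\mp\ii yh^2+O(y^2)$, with the upper sign if $S$ contains $z_q$. Thus
\[
p_S/y\to(hw_1\mp\ii h^2)\,p_{S'}(W').
\]
If $S$ contains both roots or neither, the first row or column is $\eta$ times a real-linear function of $w$, up to $O(y^2)$. Then the limit of $p_S/y$ is linear in $w$. Linear terms integrate to zero, and $J(W)\to J(W')$, with $J=0$ in order one. Collecting the factors gives \eqref{eq:bc} with error $o(1)$. Lemma~\ref{lem:ode}, with $\Pi=(1-P_{q,2q})/2$, improves the error to $O(y)$.

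\subsection{The trace formula}

Let $g_k(z)$ be the coefficient of $t^k$ in $\{W(z,t)-W(z,z)\}/(z-t)$. It has leading term $-z^{2q-1-k}$. By Lagrange interpolation, the matrix
\[
\Bigl(\sum_uz_u^lg_k(z_u)/X'(z_u)\Bigr)_{l,k=0}^{q-1}
\]
is triangular with diagonal $-1$. Also $\det(g_k(z_u))_{u\in S}=p_S\det(z_u^l)_{u\in S}$. The Cauchy--Binet formula therefore gives $\sum_Sp_S/N_S=(-1)^{q(q+1)/2}$. Integration proves the formula in (iii).

Put $c_{ij}=2\ii/(z_i-\bar z_j)$ and $d_I=\prod_{i\in I,\,k\notin I}(z_i-z_k)$, with all indices at most $q$. For $|I|=|I'|=l$, factoring $N_S$ gives
\[
K_{II'}=\frac{2^{-l^2-(q-l)^2}}{d_I\bar d_{I'}}\prod_{i\in I,\,j\in I'}c_{ij}\prod_{i\notin I,\,j\notin I'}c_{ij}.
\]
The Cauchy matrix $(c_{ij})$ is positive definite. By Cauchy's determinant formula, each of the two products is diagonally congruent to one of its compound matrices. The Schur product theorem gives $K\succeq0$.

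\subsection{The shift identity}

By continuity, assume that $z_1,\dots,z_q$ have distinct real parts. Let $t_j$ run over the segment from $\bar z_j$ to $z_j$, and put
\[
\omega_a=e^{\ii\lambda(\sum z_u/2-\sum t_j)}\prod_{i<j}\{(t_i-t_j)^2\}^{-a}\prod_jX(t_j)^a,\qquad\pi_S=\per\Bigl(\frac1{t_j-z_u}\Bigr)_{j\le q,\,u\in S}.
\]
The branches are those that are positive when all $t_j$ are real. The integrals $\int\omega_a\pi_S\,dt$ are the hypergeometric solutions of \eqref{eq:kz} (Schechtman and Varchenko, 1991; Felder et al., 2000).

Substitute $t_q=\xi+\ii y_qv$. The terms of order $y_q^{2a}$ are those in which $t_q$ is paired with $z_q$ or $\bar z_q$, and these two pairings have opposite signs. Thus the integrals satisfy \eqref{eq:bc}, with a beta integral in place of $\kappa$. By uniqueness and induction on $q$, they equal $\Psi_S$ up to a meromorphic factor in $a$.

Partial fractions in each $t_j$ give
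\[
\sum_S\pi_S/N_S=\pm\prod_{i<j}(t_i-t_j)^2\Big/\prod_jX(t_j).
\]
By (iii), $f_m^\lambda$ is therefore a meromorphic multiple of $\int\omega_{a-1}\,dt$.

Let $e_n$ be the sum of $\prod1/(t_j-z_u)$ over all matchings of $n$ of the $t_j$ with $n$ distinct roots. Let $e_n^{(j)}$ be the part not involving $t_j$. Integrate $\sum_j\partial_{t_j}(\omega_{a-1}e_n^{(j)})$. Terms with a repeated root cancel those containing $1/(t_i-t_j)$, leaving
\[
(a-1)(n+1)\int\omega_{a-1}e_{n+1}\,dt=\ii\lambda(q-n)\int\omega_{a-1}e_n\,dt.
\]
Since $e_0=1$ and $e_q=\sum_S\pi_S$, part (iv) follows. \qed

\section{Proof of Theorem~\ref{thm:hankel}}\label{app:hankel}

\subsection{Absence of a singular part}

Let $\lambda=0$ and $\Re m>1/2$. We show that the function in Proposition~\ref{prop:kz}(iii) represents the whole distribution $f_m^0$. This holds for large $m$. By analytic continuation, it suffices to dominate its Laplace integral locally uniformly in $m$.

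Order the roots so that $y_1>\dots>y_q$, and put $d_j=\min(y_j,\min_{i<j}|z_i-z_j|)$. Raise $z_q$ from the real axis to its position, keeping the other roots fixed. Up to height $y_q/2$, Lemma~\ref{lem:ode} bounds $|\Psi|$ by a constant times the leading term of \eqref{eq:bc}.

On the second half of the path, all logarithms $\log(z_u-z_v)$ have bounded variation, except for $\log|z_q-z_j|$ and their conjugate copies. Put $w_j=-d\log|z_q-z_j|/dy\ge0$. On tensor powers of $\C^2$, a sum of transpositions $P_{qj}$ over any set of indices $j$ is at least $-1$, by the Clebsch--Gordan rule. Integrating over the level sets of $w$ gives
\[
0\preceq\sum_jw_j(1-P_{qj})\preceq\sum_jw_j+\max_jw_j.
\]
At height $y$, we have $\max_jw_j\le\{d_q^2+(y_q-y)^2\}^{-1/2}$. Its integral is at most $\log(y_q/d_q)+C$. Gr\"onwall's inequality and induction now give
\[
|\Psi|\le C\begin{cases}\prod_j\bigl(y_j\prod_{i<j}|\Re z_j-z_i|\bigr)^{2\Re a},&\Re a\ge0,\\[2pt]
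\prod_j\bigl(d_j\prod_{i<j}|z_j-z_i|\bigr)^{-2\delta},&\Re a=-\delta\in(-1/2,0].\end{cases}
\]

Put $n_j=(1+|z_j|^2)^{1/2}$, and let $\chi_{ij}=|z_i-z_j|/(n_in_j)$ be the chordal metric. The Jacobian from roots to coefficients is a constant times $|\Delta(z)|$. Lemma~\ref{lem:el}, applied to $I$ and to $I'$, gives
\[
|\Delta(z)/N_S|\le C\prod_jn_j^{2q-2}e_j^{-1}\prod_{i<j}\chi_{ij}.
\]
If $H_q(\theta)\succ0$, then $\langle\theta,X\rangle\ge c\prod_jn_j^2$ for monic $X$. Integration over the leading coefficient thus contributes at most $C\prod_jn_j^{-2(q+1)\Re m}$. Finally, $d_j\ge\frac12\min(y_j,e_jn_j^2)$, as is seen by separating the cases $n_i\ge n_j/2$ and $n_i<n_j/2$. With $\delta=\max(0,-\Re a)$, the integrand is therefore at most
\[
C\prod_je_j^{-1}\{(y_j/n_j^2)^{-2\delta}+e_j^{-2\delta}\}\,n_j^{-4}\,d^2z_j.
\]
Here $n_j^{-4}d^2z_j$ is spherical area, and $y_j/n_j^2$ is comparable to the distance from the real circle. Since $2\delta<1$, the $j$th factor has a bounded integral, uniformly in the preceding points. Integrating in the order $z_q,\dots,z_1$ proves the claim.

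\subsection{Proof of part (i)}

The cases $m=1/2$ and $m=1$ are Gaussian integrals. For the others, Proposition~\ref{prop:kz}(iii) shows that it suffices to prove $\rho\succeq0$ when $y_1>\dots>y_q$.

\emph{The case $m=2/3$.} Use the notation of Appendix~\ref{app:kz}, and put $g(t)=F_S(t)/\{(t-x_i)F_{S^c}(t)\}$. Differentiating the partial fraction expansion of $g$ gives
\[
\sum_j\frac{N_S/N_{S'}}{x_i-x'_j}=\frac{g'(x_i)}{g(x_i)}=\sum_{k\ne i}\frac1{x_i-x_k}-\sum_j\frac1{x_i-x'_j}.
\]
This says that $|\Delta(z)|^{1/3}/N_S$ solves \eqref{eq:kz} with $a=-1/3$. As $y_q\to0$, the matrix $K$ is $(2y_qh^2)^{-1}$ times its predecessor tensored with $I_2$, and $|\Delta|$ is $2y_qh^4$ times its predecessor. Both relative errors are $O(y_q)$. By uniqueness,
\[
\rho=(2^{2/3}\kappa)^q\,|\Delta(z)|^{1/3}K/\Gamma(2/3)\succeq0.
\]
This also proves \eqref{eq:closed}.

\emph{The case $m=1-\delta$ with $\delta=1/j$.} Put $\zeta_k=(z_k-\ii L)/(z_k+\ii L)$, with $L$ so large that $0<|\zeta_1|<\dots<|\zeta_q|<1$. Let $v_k$ be the first or second basis vector of $\C^2$ according as $k\in I$ or not. Let $G$ be the sum, over all paths $s_1,\dots,s_q$, of the Gram matrices indexed by $I$ of the vectors
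\[
\phi_{s_qs_{q-1}}(v_q,\zeta_q)\cdots\phi_{s_10}(v_1,\zeta_1)\Omega.
\]
Identifying $\C^2$ with its dual by the invariant skew form gives the rule relating $\rho$ and $\Psi$. Invariant KZ solutions are M\"obius covariant with weight $3\delta/4$ in each variable. By Lemma~\ref{lem:cft}(i), the positive semidefinite matrix
\[
|\Delta(z)|^{-\delta/2}\prod_k|d\zeta_k/dz_k|^{3\delta/2}\,G
\]
therefore solves \eqref{eq:kz}. By Lemma~\ref{lem:cft}(ii), it satisfies \eqref{eq:bc} with $2^{-2\delta}$ in place of $\kappa$. Hence it is a positive multiple of $\rho$.

\emph{The case $m>1$.} Replace every $z_j$, $j\le q$, by $z_j+\ii s$. Let $E_j^{\alpha\beta}$ be the matrix units on the $j$th factor of $(\C^2)^{\otimes q}$. Equation \eqref{eq:kz} becomes
\[
\frac{d\rho}{ds}=a\sum_{\alpha,\beta}\sum_{i,j}c_{ij}\,E_i^{\alpha\beta}\rho\,(E_j^{\alpha\beta})^*.
\]
Since $a>0$ and $(c_{ij})\succ0$, the right side is a positive map of $\rho$. The Picard series thus preserves positive semidefiniteness. Equation \eqref{eq:bc}, the last assertion of Lemma~\ref{lem:ode}, and induction give $\rho\succeq0$.

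\subsection{A local expansion}

Let $q\ge3$ and $1/q<\delta=1-m<1/2$. Put $\omega=(t-\ii)/(t+\ii)$, and use the basis $(t+\ii)^q\omega^n$, $0\le n\le q$. In this basis,
\[
X_W=(1+t^2)^q\sum_{|n|\le q}c_n\omega^n,\qquad c_n=\sum_{j-k=n}W_{jk}.
\]
Let $X_c$ be the polynomial with $c_0=1$, $c_1=\dots=c_{q-1}=0$, and $c_q=c$. It has simple roots for $0<|c|<1/2$. The critical points over $X_0$ lie in the part $\Sigma$ of the fiber on which rows $0$ and $q$ of $W$ vanish. Division by $(1+s^2)(1+t^2)$ identifies $\Sigma$ with the fiber of $(1+t^2)^{q-2}$ and preserves $J$.

We first locate the maximum of $J$. Let $X$ be monic, and let $v$ be the last column of $W$ in the monomial basis, viewed as a monic polynomial. Then $W-vv^*\succeq0$, and $-J$ is the sum of the imaginary parts of the roots of $v$. Therefore
\[
\sum_jy_j-J\ge\frac1{2\pi}\int_\R\log\frac X{|v|^2}\,dt\ge\frac1{2\pi}\int_\R\frac{X-|v|^2}X\,dt\ge c_X|W-vv^*|,
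\]
with $c_X>0$. The first inequality is strict if $v$ has a root in the upper half-plane. Thus $J\le q$ over $X_0$. On $\Sigma$, the maximum of $J$ is $q-2$. It is attained only at $W_*=E_{11}$, in the new basis, and $q-2-J$ is at least a constant times the distance from the rank-one matrices.

Fix a smooth function $\varphi\ge0$, not identically zero, supported in $1<|c|<2$. Let $T_\Phi(c)$ be the density at $X_c$ of the image of $\Phi\Rz_m$. Put
\[
\mathcal F_\eps(\Phi)=\eps^{-2q}\int\varphi(c/\eps^q)\,T_\Phi(c)\,d^2c,\qquad\nu_l=2l\{(1+\delta)(q-l+1)-1\}.
\]

\begin{lemma}\label{lem:local}
For $\Phi$ supported sufficiently near $W_*$,
\[
\mathcal F_\eps(\Phi)=-\eps^{-\nu_1}\{\langle\Rz_a,k\,\Phi|_\Sigma\rangle+O(\eps\|\Phi\|)\}.
\]
Here $k$ is a smooth positive function, and $\Sigma$ is parametrized by the Schur complement of $W_{11}$, which has order $q-2$.
\end{lemma}

\begin{proof}
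Write $W=vv^*+U$, where $v_1>0$ and row and column $1$ of $U$ vanish. In these coordinates, $\Rz_m$ is a positive constant times $v_1^{2m-1}dv\otimes\Rz_a(dU)$. This is immediate for large $m$ and follows for our $m$ by continuation.

The polynomial $\sum v_n\omega^n$ has a simple root $w$ near zero. Apply to $U$ the congruence that replaces coordinates $0$ and $q$ of a vector $x$ by $\sum x_nw^n$ and $\sum x_n\bar w^{q-n}$. This multiplies $\Rz_a$ by a smooth positive factor. At $W_*$, with $U=0$,
\[
dw=-dv_0,\quad dc_0=2\,dv_1,\quad dc_1=d\bar v_0+dv_2,\quad dc_n=dv_{n+1}\quad(2\le n<q).
\]
Hence $(c_0,\dots,c_{q-1},w,U)$ are local coordinates. Evaluating $\omega^q\sum c_n\omega^n$ at $w$ shows that, over $X_c$,
\[
\bar c+w^q+cw^{2q}=U_{0q}.
\]
Thus $\bar c=L_w(U_{0q}-w^q)$, where $L_w$ is real-linear and equals the identity up to $O(|w|^{2q})$. This extends $T_\Phi$ to a compactly supported distribution in $c$. We compute its Fourier transform at a large frequency $\vartheta$.

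First pair with $\Rz_a(dU)$. Expand the amplitude in exponentials $e^{-\tr\Xi U}$, where $\Xi$ has Hermitian part $I$. The frequency changes only the entries $(0,q)$ and $(q,0)$ of $\Xi$. Let $\Xi'$ be the block with indices $2,\dots,q-1$. The Laplace transform of $\Rz_a$ is then a positive constant times
\[
|L_w^\top\vartheta|^{2\delta}\{(\det\Xi')^{-a}+O(|\vartheta|^{-1})\}.
\]
The error and its derivatives in $w$ depend at most polynomially on $\Xi$. The main term gives the pairing on $\Sigma$ when $w=0$.

Next integrate in $w$. The phase is $\langle\vartheta,L_ww^q\rangle$, and its gradient has size $|\vartheta||w|^{q-1}$. Rescale $w$ by $|\vartheta|^{-1/q}$, and integrate by parts on dyadic annuli. The integral equals $|\vartheta|^{-2/q}$ times the amplitude at zero times
\[
\int_\C e^{\ii\Re w^q}d^2w=\frac{2^{2/q}\pi\,\Gamma(1/q)}{q\,\Gamma(1-1/q)}>0,
\]
with error $O(|\vartheta|^{-3/q})$ times a norm of the amplitude.

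The Fourier transform is therefore $|\vartheta|^\gamma\{\langle\Rz_a,k\Phi|_\Sigma\rangle+O(\|\Phi\||\vartheta|^{-1/q})\}$, where $\gamma=2\delta-2/q\in(0,1)$. Away from zero, the inverse transform of $|\vartheta|^\gamma$ is a \emph{negative} multiple of $|c|^{-2-\gamma}$. Since $q(2+\gamma)=\nu_1$, the lemma follows after rescaling $k$.
\end{proof}

\subsection{Proof of part (iii)}

For $q=3$, the set $\Sigma$ is the segment $\diag(0,p,1-p,0)$, $0\le p\le1$. The coordinates of Lemma~\ref{lem:local} are valid whenever $p>0$. The measure in $v_1$ gives the factor $p^a$, the change from $v_0$ to $w$ gives $p$, and the change from $(v_2,v_3)$ to $(c_1,c_2)$ gives $p^{-2}$. Hence $k$ is a positive multiple of $p^{a-1}$. The endpoint $p=0$ is symmetric to $p=1$.

Use a partition of unity, and apply Lemma~\ref{lem:smooth} away from $\Sigma$. Then $-\eps^{\nu_1}\mathcal F_\eps(1)$ tends to a positive multiple of the analytically continued integral
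\[
\frac1{\Gamma(a)}\int_0^1\{p(1-p)\}^{a-1}dp=\frac{\Gamma(a)}{\Gamma(2a)}.
\]
This is positive for $-1/2<a<0$. Thus $\mathcal F_\eps(1)<0$ for small $\eps$.

\subsection{Proof of part (ii)}

For $q\ge4$, the fiber has stronger singularities than $W_*$. We choose $\lambda$ so that the contribution of $W_*$ nevertheless dominates. Put $L=\log(1/\eps)$ and
\[
M(\beta)=\max_{0\le l\le q/2}\{\nu_l+\beta(q-2l)\},
\]
where $l$ is an integer.

\begin{lemma}\label{lem:upper}
For fixed $\beta,\eta>0$, small $\eps$, and all complex $\lambda$ with $\Re\lambda=\beta L$,
\[
|\mathcal F_\eps(e^{\lambda J})|\le C|\lambda|^Ce^{L(M(\beta)+\eta)}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:smooth} and the \L ojasiewicz inequality give the crude bound $C\eps^{-C}|\lambda|^Ce^{C\Re\lambda}$. This suffices unless $|\lambda|\eps$ is small, which we now assume. The leading coefficient of $X_c$ is $1+O(\eps^q)$ and can be scaled out. By the maximum principle, we may replace $m$ by the points of a small circle around it that contains no rational number and no pole of $C(m)$.

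The upper roots of $X_c$ are given by $\omega=\eps\zeta_j$, where $\zeta$ ranges over a compact set of configurations of distinct points. Along this path, \eqref{eq:kz} for $\widetilde\Psi$ reads
\[
\eps\,\partial_\eps\widetilde\Psi=\{(a-1)C_0+A(\eps\zeta,\eps\bar\zeta,\lambda)\}\widetilde\Psi.
\]
Here $C_0$ is the sum of $1-P_{uv}$ over pairs in the same half-plane. The matrix $A$ is a power series in $(\eps\zeta,\eps\bar\zeta)$ without constant term, and is affine in $\lambda$. It is equivariant under separate permutations of $\zeta$ and $\bar\zeta$, regarded as independent variables.

Decompose the space under these two symmetric groups. The components correspond to the partitions $(q-l,l)$ and $(q-l',l')$. On the $(l,l')$ component, $C_0$ equals $l(q-l+1)+l'(q-l'+1)$. Since $a$ is not rational, the Frobenius method gives
\[
\widetilde\Psi=\mathcal U\,\eps^{(a-1)C_0}\,\Psi_0(\lambda).
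\]
The matrix $\mathcal U$ is an equivariant power series in $(\eps\zeta,\eps\bar\zeta)$ with constant term $I$. It is bounded when $\eps$ and $|\lambda|\eps$ are small. The representation $(q-l,l)$ does not occur among polynomials of degree less than $l$. Hence the sum of coordinates, composed with $\mathcal U$, is $O((|\lambda|\eps)^{l+l'})$ on the $(l,l')$ component.

Under $(z,\lambda)\mapsto(sz,\lambda/s)$, the vector $\widetilde\Psi$ is homogeneous. Euler's relation and \eqref{eq:kz} give
\[
\partial_\lambda\widetilde\Psi=\Bigl\{\frac{C_1}\lambda-\frac\ii2\sum_uz_u\sigma_u\Bigr\}\widetilde\Psi,
\]
where $C_1$ is constant and commutes with all permutations. Compare leading terms in each class of exponents modulo the integers. This shows that $\Psi_0$ satisfies the same equation with $z_u=\pm\ii$.

The second operator in braces is then Hermitian. It preserves the $(l,l')$ component and has norm at most $q-l-l'$ there. Integration along rays from $|\lambda|=1$ bounds this component of $\Psi_0$ by $C|\lambda|^Ce^{(q-l-l')\Re\lambda}$. By Proposition~\ref{prop:kz}(iv), its contribution to $f_m^\lambda$ is at most
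\[
C|\lambda|^C\exp\bigl[L\{(\nu_l+\nu_{l'})/2+\beta(q-l-l')+\eta\}\bigr],
\]
provided that the circle is small enough. Summing over $l,l'$ proves the lemma.
\end{proof}

The sequence $\nu_l$ is strictly concave, and $\nu_2>\nu_1$. We may therefore choose
\[
(\nu_2-\nu_1)/2<\beta'<\beta<\nu_1/2.
\]
Then $l=1$ is the unique maximizer in both $M(\beta')$ and $M(\beta)$. Put $\lambda=\beta L$.

Choose $\eta_1>0$ with $\beta\eta_1<\min(1,\nu_1-2\beta)$. Let $\chi$ be a cutoff equal to one near $W_*$, with support so small that Lemma~\ref{lem:local} applies and $J\le q-2+\eta_1$ on it. Choose $\eta_0>0$ such that $\chi=1$ near $\Sigma\cap\{J\ge q-2-2\eta_0\}$. Let $g(J)$ be smooth, equal to one for $J\le q-2-2\eta_0$, and zero for $J\ge q-2-\eta_0$. We split $e^{\lambda J}$ into three terms.

First, write $g(J)e^{\lambda J}$ by Fourier inversion as an integral of $e^{(\beta'L+\ii u)J}$ over $u\in\R$. For every $N$, the coefficient is
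\[
O\bigl(L^N(1+|u|)^{-N}e^{(\beta-\beta')L(q-2-\eta_0)}\bigr).
\]
Lemma~\ref{lem:upper}, with $\eta<(\beta-\beta')\eta_0$, gives $\mathcal F_\eps(ge^{\lambda J})=o(e^{LM(\beta)})$.

Second, $(1-\chi)(1-g)$ vanishes near $\Sigma$, and $J\le q+\eta_1$ near the fiber of $X_0$. By Lemma~\ref{lem:smooth}, the contribution of this term is $O(L^Ce^{\lambda(q+\eta_1)})=o(e^{LM(\beta)})$.

Third, apply Lemma~\ref{lem:local} to $\Phi=\chi(1-g)e^{\lambda J}$. The error is $o(e^{LM(\beta)})$ because $\beta\eta_1<1$. On $\Sigma$, our bound for $J$ gives $J=q-2-\tr(BU)+O(|U|^2)$ with $B\succ0$. Rescale $U$ by $1/\lambda$ and use the homogeneity of $\Rz_a$. This gives
\[
\langle\Rz_a,k\,\Phi|_\Sigma\rangle\sim k(0)\det(\lambda B)^\delta e^{\lambda(q-2)}.
\]
Adding the three terms, we obtain
\[
\mathcal F_\eps(e^{\lambda J})\sim-C L^{\delta(q-2)}e^{LM(\beta)},\qquad C>0.
\]
Hence $f_m^\lambda$ takes negative values when $\lambda$ is large. \qed

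\section{Proofs of Theorems~\ref{thm:rigid} and~\ref{thm:exist}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exist}}

By the continuity theorem for Laplace transforms, we may add a small multiple of $I$ and assume $R\succ0$. Put $A=R^{-1}$ and $T=\diag(t_i)$. Then $AT-TA=\phi\psi^\top-\psi\phi^\top$ for real vectors $\phi,\psi$. After perturbing $\psi$ and the off-diagonal entries of $A$, we may assume that every $\psi_i$ is nonzero.

Put $s_i^{-1}=\psi_i\prod_{j\ne i}(t_i-t_j)$. Lagrange interpolation gives $\psi^\top T^ks=0$ for $k\le n-2$. Hence $(T^js)^\top(AT-TA)T^ks=0$ for $j,k\le n-2$. It follows that the matrix $\{(T^js)^\top A\,T^ks\}_{j,k=0}^{n-1}$ is a positive definite Hankel matrix $H_{n-1}(\theta^0)$. The same congruence takes $\diag\theta$ to the Hankel matrix of the functional $X\mapsto\sum_i\theta_is_i^2X(t_i)$.

By Theorem~\ref{thm:hankel}(i), we may draw a random polynomial $X$ from the probability measure $\det H_{n-1}(\theta^0)^me^{-\langle\theta^0,X\rangle}f_m^0(dX)$. Then $Z_i=s_i^2X(t_i)$ satisfies \eqref{eq:KP}.

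Finally, the matrices of $r_{b,c}$ at distinct points are of Loewner type. For $c>0$, take $t_i=e^{2c\tau_i}$, so that
\[
(t_i-t_j)R_{ij}=(2c/b)\,e^{c(\tau_i+\tau_j)}\sin b(\tau_i-\tau_j).
\]
For $c=0$, take $t_i=\tau_i$. \qed

\subsection{Scaling limits}

Call an affine family $\Theta(\theta)$ of matrices \emph{admissible} if it is positive definite somewhere and $\det\Theta^{-m}$ is the Laplace transform of a positive measure on a nonempty open set. By uniqueness of the inverse Laplace transform, the representation then holds wherever $\Theta\succ0$. Admissibility is preserved by congruence, positive scaling, invertible affine changes of $\theta$, and deletion of a constant diagonal block. By the continuity theorem, it also passes to limits that are positive definite somewhere.

Let $r$ be regular and $m\in\mathcal A(r)\cap(1/2,1)$. Let $P_n$ be the orthonormal polynomials of the spectral measure $F$, with $\omega P_n=b_nP_{n-1}+b_{n+1}P_{n+1}$. Regard $\phi_n(t)=\ii^{-n}\int e^{\ii\omega t}P_n\,dF$ as a formal power series, and put $\alpha_n=b_n/n$. Then $\phi_0=r$, $r(s-t)=\sum_n\phi_n(s)\phi_n(t)$, and
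\begin{equation}\label{eq:rec}
\phi_n'=n\alpha_n\phi_{n-1}-(n+1)\alpha_{n+1}\phi_{n+1},\qquad\phi_n=\gamma_nt^n+O(t^{n+2}),\qquad\gamma_n=\alpha_1\cdots\alpha_n.
\end{equation}

Give $\R[t]/(t^{N+1})$ the inner product for which $\phi_0,\dots,\phi_N$ are orthonormal. The family of forms
\[
\Theta_V(x,x')=\langle x,x'\rangle-V(xx'),
\]
indexed by the linear functionals $V$ on this space, is admissible. Indeed, apply the Vandermonde congruence to $R^{-1}+\diag\theta$ at the $N+1$ points $0,\eps,\dots,N\eps$. Parametrize $\theta$ by its first $N+1$ moments, and let $\eps\to0$. Divided differences converge to derivatives, and the higher moments tend to zero.

For $q\ge3$, put $x_q=\phi_q$ and
\begin{gather*}
x_{q-1}=\alpha_q\phi_{q-1}+\alpha_{q+1}\phi_{q+1},\qquad x_{q-2}=\alpha_q\alpha_{q-1}\phi_{q-2}+\alpha_{q+1}\alpha_{q+2}\phi_{q+2},\\
Z_q=x_{q-1}^2-x_qx_{q-2}-(\alpha_q^2+\alpha_{q+1}^2)x_q^2.
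\end{gather*}
The series $Z_q$ is even and has order at least $2q$.

\begin{lemma}\label{lem:limit}
The measure $f_m^0$ with index $q-1$ is positive. If $Z_q\ne0$, the same holds for $f_m^\lambda$ with index $q-1$ and every real $\lambda$.
\end{lemma}

\begin{proof}
Take $N$ large, and let $V$ be $\gamma_q^{-2}$ times the coefficient of $t^{2q}$. The form $\Theta_V$ is positive definite on the multiples of $t^{q+1}$. The series $x_q,x_{q-1},x_{q-2}$ are $\Theta_V$-orthogonal to these multiples, and all three have leading coefficient $\gamma_q$. Writing $\Theta_{jk}=\Theta_V(x_j,x_k)$, we find
\[
\Theta_{qq}=\Theta_{q,q-1}=0,\qquad\mu:=\Theta_{q,q-2}-\Theta_{q-1,q-1}=V(Z_q).
\]

If $Z_q\ne0$, we can arrange that $\mu\ne0$. Suppose that $V(Z_q)=0$, so that $Z_q$ has order greater than $2q$. Choose an even functional $V'$ with $V'(x_q^2)=0$ and $V'(Z_q)=1$. Replace $V$ by $(1+v(\eta))V+\eta V'$, and adjust the $x_j$ by multiples of $t^{q+1}$ to retain orthogonality. The implicit function theorem gives $v(\eta)=O(\eta^2)$ such that $\Theta_{qq}=0$. Parity keeps $\Theta_{q,q-1}=0$, and now $\mu=\eta+O(\eta^2)$.

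Put $n=q-1$. Complete the $x_j$, $j\le q$, to a basis of the orthogonal complement of the multiples of $t^{q+1}$, with $x_j=\gamma_qt^j+O(t^{j+1})$. Multiply $x_j$ by $\eps^{n-j}$, and change $V(t^k)$ by $-\gamma_q^{-2}\eps^{k-2n}\theta_k$ for $k\le2q$. As $\eps\to0$, the multiples of $t^{q+1}$ split off as a constant block. After a shift of $\theta_{2n}$, the remaining admissible family is
\[
H_{n+1}(\theta)+\mu(E_{n+1,n-1}+E_{n-1,n+1}).
\]
Letting the last diagonal entry tend to infinity, and rescaling its row and column, shows that $H_n$ is admissible. This is the first claim.

If $\mu\ne0$, positive scaling makes $|\mu|$ arbitrarily large. Divide the last row and column by $\mu$, rescale the last two parameters, and pass to the limit. We obtain the admissible family
\[
\begin{pmatrix}H_{n-1}&h&e\\ h^\top&\theta_{2n}&s\\ e^\top&s&u\end{pmatrix},\qquad h=(\theta_n,\dots,\theta_{2n-1})^\top,\quad e=(0,\dots,0,1)^\top,
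\]
where $s$ and $u$ are free. Invert the Laplace transform in the lower right $2\times2$ block by the real Wishart integral. Since $m>1/2$, its density is positive on the matrices $G\succ0$. Disintegrating the representing measure, we find that
\[
\det H_{n-1}^{-m}\exp\tr\{G\,(h,e)^\top H_{n-1}^{-1}(h,e)\}
\]
is the Laplace transform of a positive measure for almost every $G\succ0$. By continuity, this holds for every $G\succ0$. Take $G=\diag(x,x\lambda^2/4)$, and integrate against $x^{m-1}e^{-\theta_{2n}x}dx/\Gamma(m)$. The result is \eqref{eq:twist} with index $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Part (ii) follows from Lemma~\ref{lem:limit} with $q=4$ and Theorem~\ref{thm:hankel}(iii). The sufficiency in part (i) is Theorem~\ref{thm:exist} with $m=2/3$.

For necessity, let $m\in\mathcal A(r)\cap(1/2,1)$. Lemma~\ref{lem:limit} and Theorem~\ref{thm:hankel}(ii) show that $Z_q=0$ for all large $q$. Define formal Laurent series by
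\[
w_n=\frac{\alpha_n\phi_{n-1}+\alpha_{n+1}\phi_{n+1}}{\phi_n}=\frac1t+O(t),\qquad T_n=\alpha_n\phi_n\phi_{n-1}(w_n-w_{n-1}).
\]
Substitution gives $Z_q=T_q-T_{q+1}$. Thus $T_q$ is eventually independent of $q$. Since it has order at least $2q$, it is eventually zero. Hence $w_n=w$ for all large $n$.

Put $\mathsf L_n=\partial+(n+1)w$ and $\mathsf R_n=-\partial+nw$. For large $n$, equation \eqref{eq:rec} gives
\[
\mathsf L_n\phi_n=(2n+1)\alpha_n\phi_{n-1},\qquad\mathsf R_n\phi_n=(2n+1)\alpha_{n+1}\phi_{n+1}.
\]
On the other hand, for every $n$,
\begin{equation}\label{eq:comm}
\mathsf L_{n+1}\mathsf R_n-\mathsf R_{n-1}\mathsf L_n=(2n+1)(w'+w^2).
\end{equation}
It follows that $w'+w^2$ is a real constant $c^2$, so $w=c\coth(ct)$. It also follows that $(4n^2-1)\alpha_n^2=b^2+c^2n^2=:E_n$ for large $n$, with a real constant $b^2$. Positivity of $\alpha_n^2$ gives $c^2\ge0$.

It remains to descend to $\phi_0$. Fix a large $N$, put $\psi_N=\phi_N$, and define $\psi_{n-1}=\mathsf L_n\psi_n$ for $1\le n\le N$. Each $\psi_n$ has order exactly $n$. By \eqref{eq:comm} and downward induction, $\mathsf R_{n-1}\psi_{n-1}=E_n\psi_n$. Eliminating $w$ gives
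\[
(2n+1)\psi_n'=n\psi_{n-1}-(n+1)E_{n+1}\psi_{n+1},\qquad0\le n<N.
\]

The module $\R[\partial]\phi_0$ is free of rank one, because $F$ has infinite support. By \eqref{eq:rec}, it is generated by $\psi_N$ and $\psi_{N-1}$, and by the last display it contains every $\psi_n$. No $E_n$ with $1\le n\le N$ can vanish, since $\psi_0,\dots,\psi_{n-1}$ would then span a nonzero finite-dimensional submodule. Hence $\psi_0$ generates the module and is a constant multiple of $\phi_0$.

The identity $\mathsf L_1\mathsf R_0\phi_0=E_1\phi_0$ now reads
\[
r''+2c\coth(ct)\,r'+(b^2+c^2)\,r=0,\qquad r(0)=1.
\]
Its formal solution is $r_{b,c}$, and $b^2+c^2=-3r''(0)>0$. The Taylor series of $r$ thus converges, so $F$ has exponential moments and is determined by its moments. Therefore $r=r_{b,c}$. \qed

\end{document}
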